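# Kuhn-Tucker Conditions on Rich Decomposable Sets Fail in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be an infinite dimensional separable Banach space. We construct a rich decomposable vector space $X$ of $Y$-valued functions on $[0,1]$ and a continuous integrand $g$ whose Bochner integral functional maps $X$ onto $Y$ and takes no value more than twice. For one bounded continuous cost integrand $f$, every problem $\inf\{I_f(x):x\in X,\ I_g(x)=a\}$, $a\in Y$, has a minimizer and a positive duality gap. After adding a real variable and a Borel pointwise constraint, $I_g$ can be made bijective. Hence the multiplier theorem of Bourass and Giner for rich sets holds in a separable Banach space only if it is finite dimensional. We also show that, for lower semicontinuous convex outer functions, the theorem does hold in every separable Banach space when $X$ is defined by a Lebesgue, Orlicz, Lorentz or Morrey norm on $[0,1]$.

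*Keywords:* integral functional, richness, multipliers, performance function, level line, growth condition.

*Mathematics Subject Classification:* 49K27, 46G10, 28B20, 46E30.

## 1. Introduction

Over an atomless measure, a problem with finitely many integral constraints has multipliers under an interior point condition, whether or not its integrands are convex. This consequence of Lyapunov's theorem appears in the work of R. J. Aumann and M. Perles [2] and of J. P. Aubin and I. Ekeland [1]. A. Bourass and E. Giner [3, Theorem 5.1] prove it for
$$\inf\{I_f(x)+h(I_g(x)):x\in X\},$$
with $h$ convex on $\mathbb R^n$, under very weak assumptions on $X$. The set $X$ need only be decomposable and *rich*; it carries no norm and need not be complete in any sense. They deduce that inclusions between level lines and level sets of integral functionals amount to growth conditions on the integrands. We ask whether $\mathbb R^n$ can be replaced here by a Banach space $Y$.

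Lyapunov's theorem fails in infinite dimension [4, IX.1], but this does not answer the question. The range of an indefinite Bochner integral is relatively compact [12]. It therefore has no interior point, and the classical counterexamples do not meet the qualification condition for an equality constraint. There are also positive results. J. J. Uhl [12] shows that convexity survives up to closure. On saturated measure spaces it survives exactly, by K. Podczeck [9], Y. Sun and N. C. Yannelis [11], and M. A. Khan and N. Sagara [6]. Sagara [10] derives multipliers under an interior point condition on such spaces. He shows that saturation is necessary for the existence of minimizers, which is a different question. Without saturation, the infinite dimensional maximum principle [7, Chapter 4] gives multipliers under a finite codimension condition, using the completeness of the set of all controls for Ekeland's metric.

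We show that for rich sets the answer is negative in every infinite dimensional separable $Y$, even when the constraint is surjective and minimizers exist. We know of no earlier example of a duality gap for a surjective Bochner integral constraint on a rich set.

In section 2, we fix the notation and define a rich vector space $X(E)$.

In section 3, we prove that every continuous map $E\to Y$ is uniformly approximated by continuous integrands whose integral functional is injective on the nonconstant elements of $X(E)$.

In section 4, we apply this to the linear constraint $\int x\,d\mu=a$. After an arbitrarily small uniform perturbation, each level line has one or two points. The value function can then be prescribed on a dense $G_\delta$ set, there can be a duality gap at every right-hand side, and the growth conditions for level lines fail. We also obtain a rich set on which an integral functional is a bijection onto $Y$.

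In section 5, we show how far the theorem of [3] can nevertheless be extended. For lower semicontinuous $h$, it holds in every separable $Y$ when $X$ is defined by a Banach function space on $[0,1]$ from a class that contains all rearrangement invariant spaces with the Fatou property. So in infinite dimension richness can no longer replace the usual function spaces.

## 2. Stability and rich sets

Throughout, $\Omega=[0,1]$ is endowed with the Lebesgue tribe $\tau$ and the Lebesgue measure $\mu$. The spaces $E$ and $Y$ are separable real Banach spaces. The space $L_0(\Omega,E)$ of classes of measurable functions is Polish for convergence in measure. Integrands and graphs of multifunctions are $\tau\otimes\mathcal B(E)$-measurable. We write $S_M$ for the set of measurable selections of a multifunction $M$ with nonempty values. A Borel subset of $E$ is regarded as a constant multifunction.

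A set $X\subset L_0(\Omega,E)$ is *decomposable* if $x1_A+x'1_{\Omega\setminus A}\in X$ whenever $x,x'\in X$ and $A\in\tau$. A decomposable set $X\subset S_M$ is *rich in* $S_M$ [3, Definition 3.7] if, for each $z\in S_M$, there are sets $\Omega_n$ increasing to a set of full measure and $x_n\in X$ with $x_n=z$ on $\Omega_n$.

For $f:\Omega\times E\to\bar{\mathbb R}$, let
$$I_f(x)=\inf\Big\{\int u\,d\mu:\ u\in L_1(\Omega,\mathbb R),\ f(x)\le u\ \text{a.e.}\Big\},$$
where $f(x)$ is the function $\omega\mapsto f(\omega,x(\omega))$. For $g:\Omega\times E\to Y$, let $Dom\,I_g$ be the set of $x\in X$ such that $g(x)$ is Bochner integrable, and let $I_g(x)=\int g(x)\,d\mu$. As in [3], we put
$$r_{I_f}(I_g)=\{I_g(x):x\in Dom\,I_g,\ I_f(x)<\infty\}.$$

Given a proper convex function $h:Y\to\mathbb R\cup\{\infty\}$, consider
$$(\mathcal P)\qquad \inf\{I_f(x)+h(I_g(x)):x\in Dom\,I_g,\ I_g(x)\in dom\,h\}.$$
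Its performance function $p(y)$ is obtained on replacing $I_g(x)$ by $I_g(x)+y$, so that $dom\,p=dom\,h-r_{I_f}(I_g)$. The problem is *stable* if $p(0)$ is finite and $\partial p(0)\neq\emptyset$.

When $h$ is the indicator function of a point $a$, we denote the problem by $(\mathcal P_a)$. Its value and its dual value are
$$v(a)=\inf\{I_f(x):I_g(x)=a\},\qquad d(a)=\sup_{y^\star\in Y^\star}\ \inf_{x\in Dom\,I_g}\{I_f(x)+\langle y^\star,I_g(x)-a\rangle\}.$$
If $v(a)$ is finite, stability means that $v(a)=d(a)$ and that the supremum is attained [3, Theorem 2.6].

**Remark 2.1.** For every integrand $\varphi\ge0$, the map $x\mapsto\int\varphi(x)\,d\mu$ is Borel on $L_0(\Omega,E)$. Indeed, it is lower semicontinuous when $\varphi=1_{A\times O}$ with $O$ open, and the monotone class theorem gives the general case. In particular, $S_M$ is Borel. Since $Y$ is separable, $I_g$ is Borel on the Borel set of all $x$ for which $g(x)$ is integrable.

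**Definition 2.2.** $X(E)$ is the set of $x\in L_0(\Omega,E)$ for which there are $\delta\in\,]0,1[$, a finite set $F\subset E$ and a compact set $K\subset E$ such that
$$x(\omega)\in F\ \text{ a.e. on }[0,\delta[,\qquad x(\omega)\in K\ \text{ a.e. on }[\delta,1].$$

Clearly $X(E)$ is a decomposable vector subspace of $L_\infty(\Omega,E)$. It contains the simple functions, so it is dense in $L_q(\Omega,E)$ for $1\le q<\infty$.

**Lemma 2.3.** *The set $X(E)$ is Borel in $L_0(\Omega,E)$. For every nonempty Borel set $M\subset E$, the decomposable set $X(E)\cap S_M$ is rich in $S_M$.*

*Proof.* Let $(e_i)$ be dense in $E$. A function $x$ takes its values a.e. in a compact set if and only if, for each $k$, there is $n$ with $\min_{i\le n}\|x-e_i\|\le1/k$ a.e. For fixed $k$ and $n$ this condition is closed. Up to a null set, $x$ takes at most $n$ values on $[0,1/n]$ if and only if
$$\int_{[0,1/n]^{n+1}}\min\Big(1,\min_{i\ne j}\|x(\omega_i)-x(\omega_j)\|\Big)\,d\omega_0\cdots d\omega_n=0,$$
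and this condition is closed too. Hence $X(E)$ is Borel.

Let $z\in S_M$ and $e\in M$. The law of $z$ is tight, so there are increasing compact sets $K_n$ with $\mu(z^{-1}(K_n))\to1$. Put $\Omega_n=[1/n,1]\cap z^{-1}(K_n)$. Then $z1_{\Omega_n}+e1_{\Omega\setminus\Omega_n}$ belongs to $X(E)\cap S_M$. ∎

## 3. Integral functionals which separate the nonconstant functions

In this section and the next one, $Y$ is infinite dimensional. If $g$ is continuous on $\Omega\times E$, then $g(x)$ is bounded for each $x\in X(E)$, so $I_g$ is defined on all of $X(E)$.

**Theorem 3.1.** *Let $\pi:E\to Y$ be continuous and let $\varepsilon>0$. There are a continuous integrand $g:\Omega\times E\to Y$ and a dense $G_\delta$ set $G\subset Y$, containing $0$, such that:*

*(i) $\|g(\omega,e)-\pi(e)\|\le\varepsilon$ for all $\omega,e$, and $\int_\Omega g(\omega,e)\,d\mu(\omega)=\pi(e)$ for all $e$;*

*(ii) $I_g$ is injective on the set of nonconstant elements of $X(E)$;*

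*(iii) $I_g(x)\notin G$ for every nonconstant $x\in X(E)$.*

As in Lyapunov's counterexample, the coordinates of $I_g(x)$ will record the integrals of a complete system of test functions. The new difficulty is that the term $\pi(x)$, which may range over the whole of $Y$, can cancel any fixed record. We therefore repeat the record at all scales $2^{-l}$. At scale $2^{-l}$ we place it in coordinates that depend on $e$ and lie so far out that the main term is at most $4^{-l}$ there.

*Proof.* By a theorem of R. I. Ovsepian and A. Pełczyński [8], there is a biorthogonal system $(u_i,u_i^\star)_{i\ge1}$ in $Y\times Y^\star$ such that $\|u_i\|=1$, $\sup_i\|u_i^\star\|<\infty$, and $Y_0=\operatorname{span}\{u_i:i\ge1\}$ is dense. Put
$$\rho_n(y)=\sup_{i\ge n}|\langle u_i^\star,y\rangle|.$$
These seminorms are equicontinuous, and they eventually vanish at each point of $Y_0$. Hence they decrease to $0$ pointwise on $Y$. The set
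$$G=\{y\in Y:\liminf_{l\to\infty}2^l\rho_l(y)=0\}=\bigcap_{k\ge1}\bigcup_{l\ge k}\{y:2^l\rho_l(y)<1/k\}$$
is a $G_\delta$ containing $Y_0$.

**Lemma 3.2.** *There is a continuous map $m:\Omega\times E\to Y$ such that $\|m(\omega,e)-\pi(e)\|\le\varepsilon/2$ and $\int m(\omega,e)\,d\mu(\omega)=\pi(e)$, with the following property. For every $\delta>0$ and every compact $K\subset E$, the set $m([\delta,1]\times K)$ lies in a finite dimensional subspace of $Y_0$.*

*Proof of 3.2.* For $k\ge0$, let $\chi_k$ be equal to $1$ at $2^{-k}$, equal to $0$ at $0$ and at the other points $2^{-j}$, $j\ge0$, and affine on each interval $[2^{-j-1},2^{-j}]$. These functions are continuous on $\Omega$ and form a locally finite partition of unity on $]0,1]$. Put
$$a_k=\int\chi_k\,d\mu,\qquad b_k=a_0+\dots+a_k,\qquad \eta_k=\varepsilon2^{-k-3}\min(a_k,a_{k+1}).$$

The open sets $\{e:\|\pi(e)-y\|<\eta_k\}$, $y\in Y_0$, cover $E$. A locally finite partition of unity subordinate to this cover gives a continuous map $q_k:E\to Y_0$ with $\|q_k-\pi\|\le\eta_k$. This map sends each compact set into a finite dimensional subspace of $Y_0$. Let
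$$m_k=\frac{b_kq_k-b_{k-1}q_{k-1}}{a_k},$$
where the second term is omitted if $k=0$. Since $b_k-b_{k-1}=a_k$ and $b_k\le1$, we have $\|m_k-\pi\|\le\varepsilon2^{-k-1}$. Therefore
$$m(\omega,e)=\pi(e)+\sum_{k\ge0}\chi_k(\omega)\big(m_k(e)-\pi(e)\big)$$
is continuous and within $\varepsilon/2$ of $\pi(e)$. For $\omega>0$ it equals $\sum_k\chi_k(\omega)m_k(e)$, and only finitely many $k$ contribute on $[\delta,1]$. Its integral in $\omega$ is $\sum_ka_km_k(e)=\lim_kb_kq_k(e)=\pi(e)$. ∎

**Lemma 3.3.** *For each integer $l\ge1$ there is a continuous function $N_l:E\to[l,\infty[$ such that $\rho_n(m(\omega,e))\le4^{-l}$ for all $\omega,e$ and all integers $n\ge N_l(e)$.*

*Proof of 3.3.* The functions $D_n(e)=\max_{\omega\in\Omega}\rho_n(m(\omega,e))$ are continuous. By Dini's theorem they decrease to $0$ pointwise. Hence the sum in
$$N_l(e)=l+\sum_{n\ge1}\min\big(1,(2\cdot4^lD_n(e)-1)^+\big)$$
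is locally finite, and $N_l$ is continuous. If $D_n(e)>4^{-l}$, the first $n$ terms of the sum equal $1$, so $N_l(e)>n$. ∎

**Lemma 3.4.** *There are continuous functions $\varphi_j:\Omega\times E\to[-1,1]$, $j\ge1$, with $\int\varphi_j(\omega,e)\,d\mu(\omega)=0$ for all $e$, which have the following property. If a finite signed Borel measure $\nu$ on $\Omega\times E$ annihilates every $\varphi_j$, then $\nu(\,\cdot\times B)$ is a multiple of $\mu$ for each Borel set $B\subset E$.*

*Proof of 3.4.* Take a countable base of $E$ which contains $E$ and is closed under finite intersections. Write the characteristic function of each of its members as a pointwise limit of continuous functions $\beta:E\to[0,1]$. A finite signed measure on $E$ which annihilates these countably many $\beta$ vanishes on the base, and so it is zero.

Enumerate the products $\cos(k\pi\omega)\beta(e)$, $k\ge1$, as $(\varphi_j)$; in the cosine, $\pi$ is the usual number. If $\nu$ annihilates them, then $\int_{\Omega\times B}\cos(k\pi\omega)\,d\nu=0$ for all $B$ and all $k\ge1$. These cosines and the constants span a dense subspace of $C[0,1]$. Hence $\nu(\,\cdot\times B)=\nu(\Omega\times B)\mu$. ∎

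We now define $g$. Let $\theta:\mathbb R\to[0,1]$ be the continuous function equal to $1$ on $[0,1]$, equal to $0$ outside $]-1,2[$, and affine on $[-1,0]$ and on $[1,2]$. Its integer translates sum to $2$. Put $W_{l,n}(e)=\theta(n-N_l(e))$. Since $N_l\ge l$, this vanishes for $n<l$, and
$$\sum_{n\ge l}W_{l,n}(e)=2,\qquad W_{l,n}(e)=1\ \text{ if }n=\lceil N_l(e)\rceil.\tag{1}$$
With $\iota(l,j,n)=2^l3^j5^n$, set
$$g(\omega,e)=m(\omega,e)+\frac\varepsilon4\sum_{l,j\ge1}2^{-l-j}\varphi_j(\omega,e)\sum_{n\ge l}W_{l,n}(e)\,u_{\iota(l,j,n)}.$$
Each inner sum is locally finite and has norm at most $2$. Thus the outer series converges uniformly, $g$ is continuous, and (i) holds. For $i=\iota(l,j,n)$ with $n\ge l$, we have $i\ge n$ and
$$\langle u_i^\star,g(\omega,e)\rangle=\langle u_i^\star,m(\omega,e)\rangle+\frac\varepsilon4\,2^{-l-j}\varphi_j(\omega,e)W_{l,n}(e).\tag{2}$$

**Lemma 3.5.** *Let $\nu$ be a finite signed Borel measure carried by $([0,\delta[\,\times F)\cup([\delta,1]\times K)$, where $0<\delta<1$, $K$ is compact and $F$ is finite. Suppose that $|\nu|([0,\delta[\,\times\{e\})>0$ for each $e\in F$. Put $y=\int g\,d\nu$.*

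*(a) If $F\neq\emptyset$ and $y\in G$, then $\nu(\,\cdot\times\{\bar e\})$ is a nonzero multiple of $\mu$ for some $\bar e\in F$.*

*(b) If $F=\emptyset$ and $y=0$, then $\nu=0$.*

*Proof of 3.5.* By 3.2, there is $l_0$ such that $u_i^\star$ vanishes on $m([\delta,1]\times K)$ for all $i\ge l_0$.

(a) For $l\ge l_0$, let $n_l=\max_{e\in F}\lceil N_l(e)\rceil$. Fix $j$ and put $i=\iota(l,j,n_l)$, so that $i\ge n_l\ge l$. Then $|\langle u_i^\star,y\rangle|\le\rho_l(y)$. By 3.3 and the choice of $l_0$, we also have $|\langle u_i^\star,m\rangle|\le4^{-l}$ on a set carrying $\nu$. Integrating (2) gives
$$\Big|\int\varphi_jW_{l,n_l}\,d\nu\Big|\le\frac{2^{j+2}}\varepsilon\Big(2^l\rho_l(y)+2^{-l}|\nu|(\Omega\times E)\Big).\tag{3}$$

Let $\sigma$ be the marginal of $|\nu|$ on $E$. Since $y\in G$, $F$ is finite and $L_1(\sigma)$ is separable, there is a sequence of indices $l\to\infty$ along which:

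- $2^l\rho_l(y)\to0$;
- the maximum defining $n_l$ is attained at one and the same point $\bar e\in F$;
- $W_{l,n_l}$ converges weak$^\star$ in $L_\infty(\sigma)$ to a bounded Borel function $W$.

By (1), $W_{l,n_l}(\bar e)=1$ along this sequence. As $\sigma(\{\bar e\})>0$, it follows that $W(\bar e)=1$.

For each $j$, the measure $B\mapsto\int_{\Omega\times B}\varphi_j\,d\nu$ has a density in $L_1(\sigma)$. We may therefore pass to the limit in (3), and we obtain $\int\varphi_jW\,d\nu=0$ for all $j$. Apply 3.4 to the measure $W\nu$ and to $B=\{\bar e\}$. This shows that $\nu(\,\cdot\times\{\bar e\})$ is a multiple of $\mu$. It is nonzero because $\bar e\in F$.

(b) Integrating (2) with $l=l_0$ gives $\int\varphi_jW_{l_0,n}\,d\nu=0$ for all $j$ and all $n\ge l_0$. Summing over $n$, by (1) and dominated convergence, we get $\int\varphi_j\,d\nu=0$. By 3.4, each measure $\nu(\,\cdot\times B)$ is a multiple of $\mu$. It vanishes on $[0,\delta[$, so it is zero. Hence $\nu=0$. ∎

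*End of the proof of Theorem 3.1.* We use Borel representatives. For $x\in X(E)$, let $\gamma_x$ be the image of $\mu$ under $\omega\mapsto(\omega,x(\omega))$. Then $I_g(x)=\int g\,d\gamma_x$, and $\gamma_x(\,\cdot\times\{e\})$ has density $1_{\{x=e\}}$. The measures $\gamma_x$ and $\gamma_x-\gamma_{x'}$, for $x,x'\in X(E)$, satisfy the assumptions of 3.5 once we delete from $F$ the points $e$ with $|\nu|([0,\delta[\,\times\{e\})=0$.

Suppose that $I_g(x)\in G$ and take $\nu=\gamma_x$. The set $F$ is nonempty. By 3.5(a), some function $1_{\{x=\bar e\}}$ is a.e. equal to a nonzero constant, so $x$ is constant. This proves (iii).

Suppose that $x,x'$ are nonconstant and $I_g(x)=I_g(x')$. Take $\nu=\gamma_x-\gamma_{x'}$, so that $y=0\in G$. If $F$ were nonempty, some function $1_{\{x=\bar e\}}-1_{\{x'=\bar e\}}$ would be a.e. equal to a nonzero constant. This constant would be $1$ or $-1$, and $x$ or $x'$ would be constant. Hence $F$ is empty, and 3.5(b) gives $\gamma_x=\gamma_{x'}$. Evaluating both measures on the graph of $x$, we find $x=x'$ a.e. This proves (ii). ∎

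## 4. Failure of Kuhn-Tucker conditions and of growth conditions

**Theorem 4.1.** *Let $Y$ be an infinite dimensional separable Banach space, let $\varepsilon>0$, and let $X=X(Y)$, a vector space which is rich in $L_0(\Omega,Y)$. There are a continuous integrand $g:\Omega\times Y\to Y$, with $\|g(\omega,e)-e\|\le\varepsilon$ everywhere, and a dense $G_\delta$ set $G\subset Y$ such that:*

*(i) for every $a\in Y$, the level line $I_g^{-1}(a)\subset X$ consists of the constant function $a$ and at most one other function, and it is reduced to this constant if $a\in G$;*

*(ii) if $f(\omega,e)=\phi(e)$, where $\phi:Y\to\mathbb R$ is any Borel function, then $r_{I_f}(I_g)=Y$ and $v=\phi$ on $G$;*

*(iii) if $f(\omega,e)=\exp(-\|e\|)$, then for every $a\in Y$ the problem $(\mathcal P_a)$ has a minimizer and*
$$v(a)>d(a)=0.$$

*Proof.* Apply 3.1 with $E=Y$ and $\pi$ the identity. A constant function $e$ satisfies $I_g(e)=e$. Thus (i) follows from 3.1(ii) and 3.1(iii), and (ii) follows from (i).

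In (iii), the feasible set is finite and nonempty, and $I_f>0$ on $X$. So $v(a)$ is attained and positive. If $y^\star\ne0$, the functional $I_f+\langle y^\star,I_g-a\rangle$ is unbounded below on the constants. If $y^\star=0$, its infimum is $0$. Hence $d(a)=0$. ∎

The last argument also excludes abnormal multipliers. In (iii), the functional $\lambda I_f+\langle y^\star,I_g\rangle$ has no minimizer on $X$ for any nonzero pair $(\lambda,y^\star)\in\mathbb R_+\times Y^\star$.

**Corollary 4.2.** *For a separable Banach space $Z$, the following assertions are equivalent:*

*(i) $Z$ is finite dimensional;*

*(ii) for all $E$ and $M$, every decomposable set $X$ rich in $S_M$, every scalar integrand $f$ and every $Z$-valued integrand $g$, the problem $(\mathcal P_a)$ is stable whenever $a$ is interior to $r_{I_f}(I_g)$ and $v(a)$ is finite.*

*Proof.* That (i) implies (ii) is a case of [3, Theorem 5.1]. The converse follows from 4.1(iii). ∎

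**Remark 4.3.** A gap also occurs with bounded data. Keep $g$, let $M$ be the closed unit ball of $Y$, and take $X=X(Y)\cap S_M$ and $f(\omega,e)=1-\|e\|$. Let $a\in G$ with $\|a\|<1$. Then $a$ is interior to $r_{I_f}(I_g)$, and $v(a)=1-\|a\|>0$. Since $a$ is a convex combination of two unit vectors, for each $y^\star$ there is a unit vector $e$ with $\langle y^\star,e-a\rangle\le0$. As $f\ge0$ on $\Omega\times M$, we get $d(a)=0$.

In finite dimension, if a level line of $I_g$ at an interior value is contained in a level set of a finite functional $I_f$, then $f$ satisfies a growth condition with respect to $g$ [3, Corollary 5.3]. The same holds for inclusion in a level line [3, Corollary 5.5]. Both statements fail here.

**Corollary 4.4.** *Let $X$, $g$ and $G$ be as in 4.1, and let $f(\omega,e)=\|e\|$. Every level line $I_g^{-1}(a)$ is contained in a level set $\{I_f\le r\}$ with $r$ finite. If $a\in G$, it is contained in a level line of $I_f$. Nevertheless, there are no $y^\star\in Y^\star$ and $u\in L_1(\Omega,\mathbb R)$ such that, for almost every $\omega$,*
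$$f(\omega,e)\le\langle y^\star,g(\omega,e)\rangle-u(\omega)\qquad\text{for all }e\in Y.$$

*Proof.* The inclusions follow from 4.1(i). Integrating the inequality at $e$ and at $-e$, and adding, would give $\|e\|\le-\int u\,d\mu$ for all $e\in Y$. ∎

A pointwise constraint removes the remaining double points.

**Theorem 4.5.** *Let $Y$ be an infinite dimensional separable Banach space and let $E=Y\times\mathbb R$. There are a continuous integrand $g:\Omega\times E\to Y$ and a nonempty Borel set $M\subset E$ such that $I_g$ is a bijection from $X(E)\cap S_M$ onto $Y$. The set $X(E)\cap S_M$ is Borel, decomposable and rich in $S_M$.*

*Proof.* Apply 3.1 with $\pi(y,t)=y$. For $n\ge0$, let $X_n$ be the set of nonconstant elements of $X(E)$ with values in $Y\times\{0,\dots,n\}$. Put
$$R_n=I_g(X_n),\qquad R_{-1}=\emptyset,\qquad R=\bigcup_nR_n.$$
Define $M_0=(Y\setminus R)\times\{0\}$, which contains $G\times\{0\}$. By induction, let
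$$M_{n+1}=\Big[(R_n\setminus R_{n-1})\setminus I_g\big(X_n\cap S_{M_0\cup\dots\cup M_n}\big)\Big]\times\{n+1\},$$
and put $M=\bigcup_nM_n$.

By 2.1 and 2.3, the sets $X_n$ are Borel and $I_g$ is Borel on them. It is injective on their union by 3.1(ii). An injective Borel image of a Borel subset of a Polish space is Borel [5, 15.2]. Hence all the $R_n$ and $M_n$ are Borel, and the last assertion of the theorem follows from 2.3.

An element of $X(E)\cap S_M$ is bounded, so it is constant or belongs to some $X_n$. If $y\notin R$, its only preimage is therefore the constant $(y,0)$.

Let now $y\in R_n\setminus R_{n-1}$. There is exactly one nonconstant $x\in X(E)$ with $I_g(x)=y$, and $x\in X_n$. The only possible constant preimage of $y$ in $S_M$ is $(y,n+1)$. By construction,
$$(y,n+1)\in M\iff x\notin S_{M_0\cup\dots\cup M_n}\iff x\notin S_M.$$
So exactly one of the two candidates belongs to $S_M$. ∎

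## 5. Kuhn-Tucker conditions on Banach function spaces

By a *Banach function space* we mean a Banach space $\Lambda$, with $L_\infty(\Omega,\mathbb R)\subset\Lambda\subset L_0(\Omega,\mathbb R)$, such that $u\in\Lambda$ and $|u'|\le|u|$ imply $u'\in\Lambda$ and $\|u'\|_\Lambda\le\|u\|_\Lambda$. We make the following assumption.

(H) *$\Lambda$ is a Borel subset of $L_0(\Omega,\mathbb R)$, and either $\Lambda=L_\infty$ or $\|1_B\|_\Lambda\to0$ as $\mu(B)\to0$.*

Under the Fatou property, the unit ball is closed in $L_0$, so $\Lambda$ is Borel. A rearrangement invariant space in which $\|1_B\|_\Lambda$ does not tend to $0$ coincides with $L_\infty$. Thus (H) holds for all rearrangement invariant spaces with the Fatou property, among them the Orlicz spaces and the normable Lorentz spaces. It also holds for Morrey spaces. We do not assume that $\Lambda$ is separable.

**Theorem 5.1.** *Let $Y$ be a separable Banach space, let $\Lambda$ satisfy (H), and let*
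$$X=\{x\in S_M:\|x(\cdot)\|\in\Lambda\}.$$
*Let $f$ and $g$ be measurable integrands and let $h$ be proper, convex and lower semicontinuous. Suppose that $\inf(\mathcal P)$ is finite and that the origin is interior to $dom\,h-r_{I_f}(I_g)$. Then $(\mathcal P)$ is stable.*

*Proof.* Put $V=Y\times\mathbb R$. Let $\mathcal D$ be the set of triples $\zeta=(x,w,c)$ such that
$$x\in X,\qquad w=(-g(x),u)\in L_1(\Omega,V)\ \text{ with }f(x)\le u\text{ a.e.},\qquad c\in epi\,h.$$
By 2.1 and (H), $\mathcal D$ is Borel in the Polish space $L_0(\Omega,E)\times L_1(\Omega,V)\times V$. The map $J(\zeta)=c+\int w\,d\mu$ is continuous. From the definitions, the set $S=J(\mathcal D)$ satisfies
$$\{(y,r):p(y)<r\}\subset S\subset epi\,p.\tag{4}$$

The first lemma is Uhl's approximation argument [12].

**Lemma 5.2.** *Let $\zeta=(x,w,c)$ and $\zeta'=(x',w',c')$ belong to $\mathcal D$, let $t\in[0,1]$ and let $\eta>0$. There is $A\in\tau$, with $\mu(A)\le t$ and $x'$ bounded on $A$, such that*
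$$\zeta''=\big(x1_{\Omega\setminus A}+x'1_A,\ \ w1_{\Omega\setminus A}+w'1_A,\ \ (1-t)c+tc'\big)\in\mathcal D$$
*satisfies $\|J(\zeta'')-(1-t)J(\zeta)-tJ(\zeta')\|<\eta$. In particular, $\bar S$ is convex.*

*Proof of 5.2.* The difference to be estimated is $\int_A(w'-w)\,d\mu-t\int_\Omega(w'-w)\,d\mu$. Approximate $w'-w$ in $L_1$, within $\eta/2$, by a simple function. Let $A$ occupy the proportion $t$ of each set of the corresponding partition. The difference then has norm at most $\eta/2$. Finally, replace $A$ by $A\cap\{\|x'\|\le n\}$ with $n$ large. ∎

The next lemma is proved by successive corrections, as the open mapping theorem is. The corrections are drawn alternately from two shrinking open sets, in the manner of Pettis's theorem on sums of nonmeager sets [5, 9.9]. Each set absorbs the error made while the other one is being shrunk, and the shrinking keeps the limit in $X$.

**Lemma 5.3.** *If $S$ is not meager, it contains the interior of $\bar S$.*

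*Proof of 5.3.* The analytic set $S$ has the Baire property [5, 21.6], so it is comeager in a nonempty open set $U\subset V$. By the Jankov–von Neumann theorem [5, 18.1], $J$ has a Baire measurable right inverse on $S$. A Baire measurable map between Polish spaces is continuous on a dense $G_\delta$ set [5, 8.38]. We thus obtain a decreasing sequence $(O_k)_{k\ge0}$ of dense open subsets of $U$ and a continuous map
$$z\mapsto\zeta^z=(x^z,w^z,c^z)\in\mathcal D\quad\text{on }H=\bigcap_kO_k,\qquad J(\zeta^z)=z.$$
If $\Lambda=L_\infty$, the relatively closed sets $\{z\in H:\|x^z\|_\infty\le n\}$ cover the Baire space $H$. After shrinking $U$, we may suppose in this case that the $x^z$, $z\in H$, are uniformly bounded.

Let $b$ be interior to $\bar S$. Given $z\in U$, the point $(b-sz)/(1-s)$ belongs to $\bar S$ for small $s\in\,]0,1[$. Since $U$ is open, there is $\zeta_0\in\mathcal D$ with $b\in(1-s)J(\zeta_0)+sU$. Put
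$$\lambda_k=\frac{2s}3\,2^{-k},\qquad \beta_k=1-\lambda_k-\lambda_{k+1},\qquad t_k=\frac{\lambda_k-\lambda_{k+2}}{\beta_{k+1}}.$$
Then $\lambda_0+\lambda_1=s$, $\ \beta_k=(1-t_k)\beta_{k+1}$, $\ 0<t_k<1$ and $\sum t_k<\infty$. Starting from $U_0=U_1=U$, we construct open sets $U_k\subset U$ and triples $\zeta_k=(x_k,w_k,c_k)\in\mathcal D$ such that
$$b\in\beta_kJ(\zeta_k)+\lambda_kU_k+\lambda_{k+1}U_{k+1}.\tag{5}$$
This holds for $k=0$.

Suppose that (5) holds for $k$. The points $z\in U_k$ with $b\in\beta_kJ(\zeta_k)+\lambda_kz+\lambda_{k+1}U_{k+1}$ form a nonempty open set. Choose $z_k\in H$ in this set. We have
$$\beta_kJ(\zeta_k)+\lambda_kz_k=\beta_{k+1}\big((1-t_k)J(\zeta_k)+t_kz_k\big)+\lambda_{k+2}z_k.$$
Apply 5.2 to $\zeta_k$, $\zeta^{z_k}$ and $t_k$. Since $U_{k+1}$ is open, a sufficiently small $\eta$ gives a set $A_k$ and a triple $\zeta_{k+1}$ with
$$b\in\beta_{k+1}J(\zeta_{k+1})+\lambda_{k+1}U_{k+1}+\lambda_{k+2}z_k.$$
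Now take for $U_{k+2}$ an open ball centered at $z_k$, of radius at most $2^{-k}$, whose closure lies in $U_k\cap O_k$. Then (5) holds for $k+1$. We take the ball so small that, for all $z\in U_{k+2}\cap H$,
$$\|w^{z_k}-w^z\|_{L_1}\le2^{-k},\tag{6}$$
and also, if $\Lambda\neq L_\infty$,
$$\big\|\big(\|x^{z_k}\|1_{A_k}-\|x^z\|\big)^+\big\|_\Lambda\le2^{-k}.\tag{7}$$
To see that (7) can be arranged, note that the function inside the norm is bounded by a constant independent of $z$. It tends to $0$ in measure as $z\to z_k$ in $H$. By (H), its norm tends to $0$.

The even-numbered balls shrink to a point of $H$, and so do the odd-numbered ones. Let $\bar z_k$ be the one of these two points that corresponds to the parity of $k$. Then $\bar z_k\in U_{k+2}\cap H$, so (6) and (7) apply with $z=\bar z_k$.

Since $\sum\mu(A_k)<\infty$, almost every $\omega$ lies in only finitely many $A_k$. For such $\omega$, the sequence $(x_k(\omega),w_k(\omega))$ is eventually constant. Its final value $(x(\omega),w(\omega))$ is either $(x_0(\omega),w_0(\omega))$ or $(x^{z_k}(\omega),w^{z_k}(\omega))$ for some $k$ with $\omega\in A_k$. Hence $(x,w)$ satisfies the pointwise conditions in the definition of $\mathcal D$. Moreover, almost everywhere,
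$$\sup_k\|w_k\|\le\|w_0\|+\|w^{\bar z_0}\|+\|w^{\bar z_1}\|+\sum_k\|w^{z_k}-w^{\bar z_k}\|,$$
$$\|x\|\le\|x_0\|+\|x^{\bar z_0}\|+\|x^{\bar z_1}\|+\sum_k\big(\|x^{z_k}\|1_{A_k}-\|x^{\bar z_k}\|\big)^+.$$
By (6), the first majorant is integrable, so $w_k\to w$ in $L_1$. If $\Lambda\ne L_\infty$, the second majorant belongs to $\Lambda$, by (7) and completeness. If $\Lambda=L_\infty$, then $x$ is bounded by the choice of $U$. In both cases $x\in X$.

The sequence $(c^{z_k})$ is bounded, since it converges along the even and along the odd indices. As $c_{k+1}=(1-t_k)c_k+t_kc^{z_k}$ and $\sum t_k<\infty$, the sequence $(c_k)$ converges to a point $c$ of the closed set $epi\,h$. Thus $\zeta=(x,w,c)\in\mathcal D$ and $J(\zeta)=\lim J(\zeta_k)$. The sets $U_k$, $k\ge2$, are uniformly bounded, so (5) gives $J(\zeta)=b$. ∎

*End of the proof of Theorem 5.1.* Since $dom\,p$ has an interior point, some set $\{p<n\}$ is not meager. By the Kuratowski–Ulam theorem [5, 8.41], neither is $\{p<n\}\times\,]n,\infty[$, which is contained in $S$.

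By (4) and 5.2, $\bar S$ is the epigraph of a convex function $\bar p\le p$, the lower semicontinuous hull of $p$. This epigraph has an interior point, so $\bar p$ is bounded above on a nonempty open set. The origin is interior to $dom\,\bar p$. By convexity, $\bar p$ is therefore bounded above near the origin, and $(0,r)$ is interior to $\bar S$ for every real $r>\bar p(0)$. Lemma 5.3 and (4) give $p(0)\le r$. Hence $\bar p(0)=p(0)$, which is finite.

A convex function which is finite at a point and bounded above near it has a subgradient there. Since $\partial\bar p(0)\subset\partial p(0)$, the problem is stable. ∎

In finite dimension, the value of $(\mathcal P_a)$ at an interior right-hand side is given by a formula that does not involve the rich set $X$ [3, Corollary 5.2]. In infinite dimension the value can depend on $X$ at every right-hand side.

**Corollary 5.4.** *Let $Y$, $f$ and $g$ be as in 4.1(iii). For every $a\in Y$,*
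$$0=\inf\{I_f(x):x\in L_\infty(\Omega,Y),\ I_g(x)=a\}<\min\{I_f(x):x\in X(Y),\ I_g(x)=a\}.$$

*Proof.* Theorem 5.1 applies to the problem on the left, so its value equals its dual value. The latter is $0$, by the computation in 4.1(iii), which uses only the constants and the positivity of $f$. The strict inequality is 4.1(iii). ∎

**Remark 5.5.** Lemma 5.2 uses only the decomposability of $X$. Thus the lower semicontinuous hull of $v$ is convex for every decomposable set. In particular, if $\phi$ is continuous and convex on no ball, then $v$ cannot equal $\phi$ on a nonempty open set. The dense $G_\delta$ set in 4.1(ii) therefore cannot be replaced by a set with an interior point.
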